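# GLOBAL CONVERGENCE OF THE LINEAR METHODS FOR CHEMICAL EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear methods for minimizing the Gibbs free energy solve one linear system per iteration and shorten the step to keep all amounts positive. The best known is the RAND method of 1958. Bigelow warned in 1970 that their steps might shrink to zero before equilibrium is reached. We study them from any positive feasible start whose level set is bounded.

The RAND method with step halving converges on every ideal system that has one phase, or a slack in each phase. With two phases and no slacks it can fail, whatever the step sizes.

The reduced linear method, with an explicit step size, converges on every ideal system, however degenerate, with no slacks or lower bounds. Its mole fractions converge even in the phases that vanish, and its multipliers converge to a certificate of optimality. The same holds for smooth nonideal phases with strictly convex molar free energy. For smooth nonconvex phases and almost all standard free energies, the method converges to a stationary point.

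## I. INTRODUCTION

The equilibrium composition of a chemical system with $n$ species solves

$$\text{(I.1)}\qquad \text{Min } F(x)\quad\text{s.t.}\quad Ax=b,\quad x\ge 0 .$$

Here $A$ is an $m\times n$ matrix of rank $m$ with columns $A_j$, and $b\ne0$. The species are partitioned into phases $P$, and $\langle j\rangle$ is the phase of species $j$. Put $\bar x_P=\sum_{j\in P}x_j$ and $\hat x_j=x_j/\bar x_{\langle j\rangle}$. The free energy is

$$\text{(I.2)}\qquad F(x)=\sum_P\bar x_Pf_P(\hat x_P),\qquad f_P(\xi)=\sum_{j\in P}\xi_j(c_j+\log\xi_j)+E_P(\xi),$$

extended to the boundary by continuity. Each excess energy $E_P$ is of class $C^2$ near the closed simplex. The system is *ideal* if every $E_P=0$. It is *convex* if every $f_P$ is strictly convex on the closed simplex. Ideal systems are convex.

The chemical potentials are

$$\text{(I.3)}\qquad g_j=\partial F/\partial x_j=c_j+\log\hat x_j+e_j(\hat x_{\langle j\rangle}),$$

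where $e_j$ is of class $C^1$ on the closed simplex. Thus $g_j$ is bounded above, and is continuous wherever $x_j>0$. By homogeneity, phase $P$ contributes $\sum_{j\in P}x_jg_j$ to $F$.

For $x>0$ and a direction $\theta$, write $X=\operatorname{diag}(x)$, $\theta=Xu$ and $\bar u_P=\sum_{j\in P}\hat x_ju_j$. With $d_j=\hat x_j(u_j-\bar u_{\langle j\rangle})$,

$$\text{(I.4)}\qquad \theta^T\nabla^2F\,\theta=\sum_jx_j(u_j-\bar u_{\langle j\rangle})^2+\sum_P\bar x_P\,d_P^T\nabla^2E_P\,d_P\ \le\ \Lambda\sum_j\frac{\theta_j^2}{x_j}.$$

Here $\Lambda$ is one plus the largest absolute value of a second derivative of any $E_P$ on its simplex. The inequality holds phase by phase, and $\Lambda=1$ in the ideal case.

**Throughout, we are given a feasible $x^0>0$, and we assume that the feasible points with $F(x)\le F(x^0)$ form a bounded set.** For ideal systems this means that the solution set is nonempty and bounded ([1], Lemma III.2.1).

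Bigelow [1] describes four primal methods for the ideal problem. Two of them require only a linear system at each iteration. These are the Augmented Linear Method (ALM) and the Reduced Linear Method (RLM). He states, without an example, that they need not converge, because an iterate near the boundary may force the steps to zero. His convergence theorem concerns a method that solves a quadratic program at each iteration, applied to a problem altered by positive lower bounds.

We show that the quadratic programs and the lower bounds can both be avoided.

* Section II proves that the weighted least-squares multipliers of $\log x$ are bounded on bounded sets of positive feasible points, although $\log x$ is not.
* Section III deduces that, for ideal systems, ALM with step halving can fail only if the phases approach linear dependence, as when one of them vanishes. This is impossible with one phase or with slacks. An example shows that the failure does occur otherwise.
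* Section IV contains the main theorem. With an explicit step rule, RLM solves every convex system. The solution may be nonunique, any number of phases may vanish, and the constraints may be degenerate.

## II. THE LINEAR METHODS

ALM is the method of White, Johnson and Dantzig [2], in the form given by Clasen [3]. It remains in use as the RAND method and has been extended to nonideal mixtures [4]. RLM is due to Bigelow [1]. We know of no earlier proof of global convergence for either method that allows the iterates to approach the boundary.

The RLM direction also occurs in first-order affine scaling [5] and in the Hessian barrier method [6]. Those analyses concern objectives that are smooth up to the boundary, which $F$ is not. Bregman gradient methods [7] allow a singular gradient, but here each of their steps would be an entropy minimization subject to $Ax=b$. Interior point methods solve the ideal problem [8] by following a perturbed system of optimality conditions.

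### 1. The Two Directions

At a feasible $x>0$, each method finds multipliers $\pi$ and a direction $\theta=Xu$ with $A\theta=0$. It then moves to $x^+=x+\alpha\theta$. The remaining equations are

$$\text{(II.1.1)}\qquad u=A^T\pi-g\qquad\text{(RLM)},$$

$$\text{(II.1.2)}\qquad \nabla^2F\,\theta=A^T\pi-g\qquad\text{(ALM)}.$$

In [1], ALM carries the sums $\bar x_P$ as extra variables. They are linear in $x$, so the direction is still the Newton direction (II.1.2).

### 2. Weighted Projections

Let $Q=A^T(AXA^T)^{-1}AX$. If $AX(A^T\pi-v)=0$, then $A^T\pi=Qv$. Define

$$\chi(A)=\max_{B,j}\|A_B^{-1}A_j\|_1,$$

where $B$ ranges over the bases of $A$. The next lemma goes back to Dikin [9].

**Lemma II.2.1:** For every $x>0$ and every $v$,

$$\|Qv\|_\infty\le\chi\|v\|_\infty,\qquad \|XQv\|_1\le\chi\|Xv\|_1 .$$

**Proof:** The vector $(AXA^T)^{-1}AXv$ is a convex combination of the vectors $A_B^{-T}v_B$, with weights proportional to $\det(A_B)^2\prod_{j\in B}x_j$ [9, 10]. This gives the first inequality. The second follows because $XQ=Q^TX$. QED.

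### 3. A Bound on the Multipliers

For $v=\log x$ the lemma gives a bound that becomes infinite at the boundary. Feasibility of $x$ removes this defect. Let $\delta$ be the least absolute value of a nonzero entry in any of the vectors $A_B^{-1}b$.

**Theorem II.3.1:** If $x>0$ and $Ax=b$, then

$$\|Q\log x\|_\infty\le\chi\log\max\{\|x\|_\infty,\ n\chi/\delta\}+n^2\chi^2/e .$$

**Proof:** Number the species so that $x_1\ge\dots\ge x_n$. Let $r$ be least such that $b$ lies in the span of $A_1,\dots,A_r$.

Extend a maximal independent subset of $A_1,\dots,A_{r-1}$ to a basis $B$. At one of the added columns, $A_B^{-1}b$ has a nonzero entry. That entry of $A_B^{-1}A_j$ is zero for $j<r$. Hence $Ax=b$ gives $\delta\le n\chi x_r$.

Let $\mathbf 1_i$ be the indicator vector of $\{i+1,\dots,n\}$, and let $v_j=\log\max(x_j,x_r)$. Then

$$\text{(II.3.1)}\qquad \log x=v-\sum_{i=r}^{n-1}\log\frac{x_i}{x_{i+1}}\;\mathbf 1_i .$$

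By Lemma II.2.1, $\|Qv\|_\infty$ is at most the first term of the asserted bound.

For $i\ge r$, the vector $AX\mathbf 1_i=b-\sum_{j\le i}A_jx_j$ lies in the span of $A_1,\dots,A_i$. Express it in a basis extending a maximal independent subset of these columns. We obtain $AX\mathbf 1_i=Ad$, where $d$ is supported on $\{1,\dots,i\}$ and $\|d\|_1\le n\chi x_{i+1}$. Therefore

$$\|Q\mathbf 1_i\|_\infty=\|QX^{-1}d\|_\infty\le n\chi^2\,x_{i+1}/x_i .$$

Apply $Q$ to (II.3.1) and use $t\log(1/t)\le1/e$. QED.

## III. THE AUGMENTED LINEAR METHOD

### 1. Convergence

The *halving rule* takes the first $\alpha$ among $1,\frac12,\frac14,\dots$ for which

$$x+\alpha\theta>0,\qquad F(x+\alpha\theta)\le F(x)+\tfrac14\alpha\,g\cdot\theta .$$

We also allow any $\alpha\in(0,1]$ that gives a positive point whose free energy is no larger than the one this rule gives.

In this section we assume that, for some $\lambda>0$ and all $x>0$ and $\theta$,

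$$\text{(III.1.1)}\qquad \theta^T\nabla^2F\,\theta\ge\lambda\sum_jx_j(u_j-\bar u_{\langle j\rangle})^2 .$$

Ideal systems satisfy this with $\lambda=1$. Let $\beta_P(x)=\sum_{j\in P}A_jx_j$ be the content of phase $P$.

**Theorem III.1.1:** Assume (III.1.1). Suppose that for some $\gamma>0$ the ALM iterates satisfy

$$\text{(III.1.2)}\qquad \Big\|\sum_Pt_P\,\beta_P(x^k)\Big\|\ge\gamma\|t\|\quad\text{for all }t\text{ and }k .$$

Then the step sizes are bounded away from zero. Problem (I.1) has a unique solution $x^*$, this solution is positive, and $x^k\to x^*$. For an ideal system and the halving rule, the convergence is ultimately quadratic.

**Proof:** The letter $K$ denotes constants independent of $k$. The iterates are bounded, and (III.1.2) bounds each $\bar x_P$ away from zero. Hence

$$R(x)=F(x)-\sum_j x_j\log x_j$$

has bounded first and second derivatives at the iterates.

Put $D=\sum x_ju_j^2$. Since $A\theta=0$,

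$$\sum_P\bar u_P\beta_P=-\sum_jA_jx_j(u_j-\bar u_{\langle j\rangle}).$$

By (III.1.2) and the Cauchy–Schwarz inequality, $\sum\bar x_P\bar u_P^2\le K\sum x_j(u_j-\bar u_{\langle j\rangle})^2$. Thus there is $\omega>0$, independent of $k$, with

$$\text{(III.1.3)}\qquad \theta^T\nabla^2F\,\theta\ge\omega D\quad\text{whenever }A\theta=0 .$$

In particular (II.1.2) has a unique solution. It satisfies

$$\omega D\le-g\cdot\theta\le\sqrt D\,\Big(\sum x_jg_j^2\Big)^{1/2}.$$

The last factor is bounded, so $D$ and $\theta$ are bounded.

Equation (II.1.2) now reads $u=A^T\pi-\log x-v$, where $v=\mathbf 1+\nabla R+\nabla^2R\,\theta$ is bounded. Since $AXu=0$, we have $A^T\pi=Q(\log x+v)$. Theorem II.3.1 and Lemma II.2.1 give a constant $K_0$ with

$$\text{(III.1.4)}\qquad |u_j+\log x_j|\le K_0\quad\text{for all }j\text{ and }k .$$

So $u$ is bounded below. Choose $\alpha_1\le\min(1,\omega/4\Lambda)$, positive and independent of $k$, such that $x+t\theta\ge x/2$ for $0\le t\le\alpha_1$. By (I.4), on this interval

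$$\frac{d}{dt}F(x+t\theta)\le g\cdot\theta+2\Lambda tD\le\tfrac12\,g\cdot\theta .$$

The halving rule therefore returns a step of at least $\alpha_1/2$. Every allowed step lowers $F$ by at least $\alpha_1|g\cdot\theta|/8$, so by convexity it has $\alpha\ge\alpha_1/8$. (If $\theta=0$, we take $\alpha=1$.) Summing the decreases gives $D\to0$, and so $\theta\to0$.

Let $\eta=e^{-K_0-1}$. By (III.1.4), an amount $x_j\le\eta$ is multiplied by at least $1+\alpha_1/8$ at the next step. Since $\theta\to0$, no late step takes an amount from above $\eta$ to below $\eta/2$. Hence eventually $x_j^k\ge\eta/2$ for all $j$.

Every limit point is thus positive, and by (II.1.2) its gradient lies in the range of $A^T$. It solves (I.1) by convexity, and it is the only solution by (III.1.3). In the ideal case $F$ is analytic near $x^*$, and the last assertion is the usual local theorem for Newton's method. QED.

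A *slack* in phase $P$ is a species of $P$ whose amount is fixed at $s_P>0$ by one of the equations $Ax=b$. Bigelow recommends their use with every primal method.

**Corollary III.1.2:** Let the system be ideal, or satisfy (III.1.1). If it has one phase, or a slack in each phase, then ALM with step halving is well defined and converges to the equilibrium.

**Proof:** With one phase, $\beta_P=b\neq0$. With slacks, the matrix of the $\beta_P$ contains the submatrix $\operatorname{diag}(s_P)$. In either case (III.1.2) holds uniformly at all feasible points. QED.

### 2. A Failure with Two Phases

Take an ideal gas $\{1,2,3\}$ and a pure solid $\{4\}$, with $c=0$ and constraints

$$x_1=1,\qquad x_2+x_3+x_4=1 .$$

Use $y=(x_2,x_3)$ as coordinates. The gradient is $(\log\hat x_2,\log\hat x_3)$, whose entries are negative. The inverse Hessian is $\operatorname{diag}(y)+yy^T$, whose entries are positive. So ALM is defined at every positive feasible point, and it always increases both $x_2$ and $x_3$.

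By strict convexity and symmetry, the only solution is $(1,\frac12,\frac12,0)$. From $x^0=(1,\frac34,\frac18,\frac18)$, no choice of positive steps that keeps the iterates positive can approach it.

## IV. THE REDUCED LINEAR METHOD

When phases vanish, the argument of Section III is not available. A trace species of a large phase may be as abundant as the whole of a small phase, and nothing then bounds the multipliers in advance.

We shall rank the species by amount and prove, one rank at a time, that their growth rates converge. Three ideas are borrowed. Normalizing the small variables to get a problem of the same kind comes from the analysis of degenerate affine scaling [11, 12]. Layers of variables of comparable size appear in [13]. The increase of a mean growth rate by its variance is Fisher's theorem on natural selection.

### 1. The Algorithm

Fix $0<\kappa<2$ and $\sigma>0$. At each iteration compute $u$ from (II.1.1), and take any step satisfying

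$$\text{(IV.1.1)}\qquad \Lambda\alpha\le\kappa\min\Big\{1,\ \min_j(1+\alpha u_j)\Big\},\qquad \alpha\ge\frac{\sigma}{1+\|u\|_\infty}.$$

Let $u^-=\max(0,\max_j(-u_j))$. The step $\alpha=1/(\Lambda+u^-)$ qualifies. In the ideal case, so does the fraction-to-the-boundary rule $\alpha=\min(1,\phi/u^-)$ for any fixed $0<\phi<\frac12$. No line search is needed.

**Theorem IV.1.1:** Let the steps satisfy (IV.1.1). Suppose that either

(A) the system is convex, or

(B) $c$ lies outside a certain set of measure zero, determined by $A$, $b$, the phases and the $E_P$.

Then the steps are bounded away from zero, and

$$x^k\to x^*,\qquad \hat x^k\to\xi^*>0,\qquad \pi^k\to\pi^* .$$

There are numbers $w_P$ such that

$$\text{(IV.1.2)}\qquad g_j(\xi^*)+w_{\langle j\rangle}=A_j^T\pi^*,\qquad w_P\le0,\qquad w_P\,\bar x_P^*=0 .$$

In case (A), $x^*$ solves (I.1), $F(x^*)=b^T\pi^*$, and $F(x^k)-F(x^*)=o(1/k)$.

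The proof occupies Sections IV.1 to IV.4. A superscript $+$ denotes the next iterate. If $v$ is any $u_j$, or any weighted average of the $u_j$, then (IV.1.1) gives $\alpha\le2\min(1,1+\alpha v)$. Hence

$$\text{(IV.1.3)}\qquad \frac1{1+2|v|}\le1+\alpha v\le1+2|v| .$$

**Lemma IV.1.2:** The iterates are bounded, $\sum\alpha_k=\infty$, and $\sum_jx_j^k|u_j^k|\to0$.

**Proof:** Put $D=\sum x_ju_j^2$. Since $AXu=0$, we have $g\cdot\theta=-D$. By Taylor's theorem, (I.4) and (IV.1.1),

$$\text{(IV.1.4)}\qquad F(x^+)-F(x)\le-\alpha D+\frac\Lambda2\sum_j\frac{\alpha^2\theta_j^2}{\min(x_j,x_j^+)}\le-\Big(1-\frac\kappa2\Big)\alpha D .$$

So the iterates are bounded, $F(x^k)$ converges, and $\sum\alpha_kD_k<\infty$.

Let $\Delta_k=K+\max_j\log(1/x_j^k)$, with $K$ so large that $\Delta_k\ge3$ for all $k$. Lemma II.2.1 gives $\|u^k\|_\infty=O(\Delta_k)$. Hence $1/\Delta_k=O(\alpha_k)$, and (IV.1.3) gives $\Delta_{k+1}\le\Delta_k+O(\log\Delta_k)$. It follows that

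$$\log\log\Delta_{k+1}\le\log\log\Delta_k+O(\alpha_k).$$

If $\sum\alpha_k$ were finite, $\Delta_k$ would be bounded. Then $\alpha_k$ would be bounded away from zero, a contradiction.

Given $\eta>0$ and $k$, there is therefore a first $l\ge k$ with $D_l\le\eta^2$. Each step between $k$ and $l$ has length $O(\alpha\sqrt D)=O(\alpha D/\eta)$. So $x^l-x^k\to0$ as $k\to\infty$.

Thus every limit point $z$ of the iterates is also a limit of iterates at which $D\to0$. By (II.1.1), there is $\pi'$ with $g_j(z)=A_j^T\pi'$ whenever $z_j>0$. Now $u=(Q-I)(g-A^T\pi')$. Along any subsequence tending to $z$, Lemma II.2.1 gives

$$\sum x_j|u_j|\le(1+\chi)\sum x_j|g_j-A_j^T\pi'|\to0 ,$$

because $x_j\log\hat x_j\to0$ when $x_j\to0$. QED.

### 2. Rest States

A *rest state* consists of:

* disjoint nonempty sets of species $L_1,\dots,L_s$, called layers, such that no phase meets two of them;
* a vector $z$ that is positive on $S=L_1\cup\dots\cup L_s$ and zero elsewhere;
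* rates $w_1=0,w_2,\dots,w_s$, and a vector $\pi$.

We require that

(a) $\sum_{L_1}A_jz_j=b$;

(b) for $t\ge2$, $\sum_{L_t}z_j=1$, and $\sum_{L_t}A_jz_j$ lies in the span of the columns of the earlier layers;

(c) $g_j(z)+w_t=A_j^T\pi$ for $j\in L_t$.

Its *profile* is the list of its layers, its rates, and the numbers $\hat z_j$ and $A_j^T\pi$ for $j\in S$.

**Lemma IV.2.1:** In case (A) there are finitely many profiles. For any system, and all $c$ outside a null set, there are countably many profiles and countably many vectors $z$.

This null set is the one meant in (B).

**Proof:** There are finitely many choices of layers, so fix one. In case (A), take two rest states, one of them primed. Suppose their profiles agree on the layers before $L_t$. Put

$$I=\sum_{L_t}z_j\big(g_j(z)-g_j(z')\big),\qquad I'=\sum_{L_t}z'_j\big(g_j(z')-g_j(z)\big).$$

The contribution of a phase to $I$ is $\bar z_P$ times the height of $f_P(\hat z_P)$ above the tangent plane at $\hat z_P'$, taken within their common face of the simplex. So $I\ge0$, with equality only if $\hat z=\hat z'$ on $L_t$. The same holds for $I'$.

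For $t=1$, (a) and (c) give $I+I'=0$. For $t\ge2$, (b) and (c) give $I=w_t'-w_t=-I'$. In either case $I=I'=0$, and the profiles agree on $L_t$ as well.

In general, let $\rho_t$ be the rank of the columns of the first $t$ layers. The vectors $z$ satisfying (a) and (b), if there are any, form a manifold of dimension

$$(|L_1|-\rho_1)+\sum_{t\ge2}(|L_t|-\rho_t+\rho_{t-1}-1)=|S|-\rho_s-(s-1).$$

So the triples $(z,w,A_S^T\pi)$, with (c) not yet imposed, form a manifold of dimension $|S|$. Equation (c) expresses $c_S\in\mathbb R^{|S|}$ as a $C^1$ function on this manifold. By Sard's theorem almost every $c_S$ is a regular value. Its preimage is then discrete, and hence countable. QED.

Along a sequence of times, we say that a set of species $Z=Z(k)$ *has rate* $w$ if

$$\sum_{j\in Z}x_j|u_j-w|\Big/\sum_{j\in Z}x_j\to0 .$$

Call a subsequence *regular* if along it $x^k$ converges, the ranking of the species by amount is constant, and all ratios $x_j/x_l$ converge in $[0,\infty]$. Every subsequence contains a regular one.

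Along a regular subsequence, group together the species whose ratios have finite positive limits. This gives classes $L_1,L_2,\dots$, in decreasing order of amount. Since $b\ne0$, the class $L_1$ is the support of $\lim x^k$. The *tail* of $L_t$ is $L_t\cup L_{t+1}\cup\cdots$.

**Lemma IV.2.2:** Along a regular subsequence, let the tails of $L_1,\dots,L_s$ have rates $w_1=0,w_2,\dots,w_s$. Then there is a rest state with these layers and rates such that, for $j\in L_t$ and $t\le s$,

$$\hat x_j^k\to\hat z_j,\qquad u_j^k\to w_t,\qquad A_j^T\pi^k\to A_j^T\pi .$$

On $L_1$, its vector $z$ equals $\lim x^k$.

**Proof:** The limit of $u_j$ follows from the definition of rate. On $L_1$ put $z=\lim x^k$, which gives (a). For $t\ge2$, let $p$ be the restriction of $x$ to the tail of $L_t$, scaled to have sum one. By (a) and $Ax=b$, the vector $Ap$ lies in the span of the columns of the earlier layers. Put $z=\lim p$ on $L_t$, which gives (b).

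We claim that $g_j$ is bounded on each $L_t$, $t\le s$. This is clear for $t=1$. If it holds on the earlier layers, then $A_j^T\pi=g_j+u_j$ is bounded there. Hence $\pi^TAp$ is bounded, and so is

$$\sum p_jg_j=\pi^TAp-\sum p_ju_j .$$

All the $g_j$ are bounded above, and $p_j$ has a positive limit on $L_t$. The claim follows.

The mole fractions in these layers are thus bounded away from zero. So no phase meets two of the layers, and $\hat x_j\to\hat z_j$ and $g_j\to g_j(z)$ on their union $S$. Since the range of $A_S^T$ is closed, (II.1.1) gives (c). QED.

**Lemma IV.2.3:** Let bounded vectors $v^k$ be defined for $k$ in a union of disjoint intervals of integers. Suppose they have countably many limit points, and $v^{k+1}-v^k\to0$ within the intervals. Then $v^k-v^l\to0$ as $k,l\to\infty$ with $k$ and $l$ in the same interval.

**Proof:** Otherwise there are such pairs with $v^k\to v$ and $\|v^l-v\|\ge\eta>0$. Since the increments tend to zero, each distance in $(0,\eta)$ from $v$ is attained by a limit point. This gives uncountably many limit points. QED.

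### 3. The Growth Rates

At each time, rank the amounts as $x_{(1)}\ge\dots\ge x_{(n)}$, breaking ties by index. Let $Z_i$ be the set of species of ranks $i,\dots,n$, and let $N_i$ be their total amount. Put $N_{n+1}=0$. Note that $x_{(i)}\ge N_i/n$.

**Lemma IV.3.1:** Suppose $Z_1,\dots,Z_i$ have rates $r_1=0,r_2,\dots,r_i$ along the whole sequence. Let $k\to\infty$ through times at which $N_{i+1}/N_i\to0$, and let $S$ be the set of the first $i$ species at time $k$. Then:

(i) Eventually $b$ lies in the span of the columns $A_S$. The vector $(\hat x_j,u_j,A_j^T\pi)_{j\in S}$ is bounded and has countably many limit points. In each of them every $\hat x_j$ is positive.

(ii) Eventually $S$ is unchanged at time $k+1$, and $N_{i+1}^+/N_i^+\to0$.

(iii) If $P$ meets $S$, then $\log(\bar x_P^+/\bar x_P)=O(\alpha)$ and $\hat x_P^+-\hat x_P=o(\alpha)$.

(iv) The vector in (i) changes by $o(1)$ from time $k$ to time $k+1$.

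**Proof:** Along a regular subsequence, $S$ is a union of layers whose tails are among $Z_1,\dots,Z_i$. Lemmas IV.2.1 and IV.2.2 give (i).

By (IV.1.3), each amount in $S$ is multiplied by a factor bounded above and away from zero. The new total outside $S$ is at most

$$(1+2|r_i|)N_{i+1}+2\sum_{Z_i}x_j|u_j-r_i|=o(N_i).$$

This proves (ii).

Let $t\le i$ be the rank of the largest species of $P$. Then $P\subset Z_t$ and $N_t\le n\bar x_P$, so $\sum_P\hat x_j|u_j-r_t|\to0$. Part (iii) follows from (IV.1.3) and the identities

$$\bar x_P^+=\bar x_P(1+\alpha\bar u_P),\qquad \hat x_j^+-\hat x_j=\frac{\alpha\hat x_j(u_j-\bar u_P)}{1+\alpha\bar u_P}.$$

By (i) and (iii), $\hat x_j$ and $g_j$ change by $o(1)$ for $j\in S$. The species of rank $t\le i$ has $u_j=r_t+o(1)$. If $t<i$ and $r_t\ne r_{t+1}$, then $x_{(t+1)}/x_{(t)}\to0$, since $Z_t$ has rate $r_t$. No species of $S$ can then cross between these ranks in one step. So $u_j$ changes by $o(1)$, and so does $A_j^T\pi=g_j+u_j$. QED.

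The next lemma is the main step.

**Lemma IV.3.2:** Every $Z_i$ has a finite rate $r_i$ along the whole sequence.

**Proof:** Lemma IV.1.2 gives $r_1=0$, since $N_1$ is bounded away from zero. Assume the result up to $i<n$, and write $Z=Z_{i+1}$, with complement $S$.

*Step 1. Runs.* Let $\varepsilon_k=\sum_{Z_i}x_j|u_j-r_i|/N_i$, which tends to zero. Choose $\delta_k\downarrow0$ with $\varepsilon_k/\delta_k\to0$. Call a time $k$ *separated* if $N_{i+1}<\delta_kN_i$. A *run* is a maximal block of consecutive separated times, together with the time that follows it, if there is one.

Along any sequence on which $N_{i+1}/(\delta_kN_i)$ is bounded away from zero, $Z$ has rate $r_i$. This applies to the times that are not separated, and so to the last times of runs.

It also applies to the first times of runs. At a time that is not separated, the first $i+1$ species have bounded $u_j$. By (IV.1.3), the next step can lower $N_{i+1}$, and raise $N_i$, only by bounded factors.

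If there are only finitely many separated times, we are done. Otherwise, all limits below are taken through times in runs.

By Lemma IV.3.1, $S$ is constant on each run from some time on, and $N_{i+1}/N_i\to0$. By Lemmas IV.3.1 and IV.2.3, we can assign one vector $\pi^\circ$ to each run so that these vectors are bounded and $A_S^T(\pi^k-\pi^\circ)\to0$. For a finite run, match $A_S^T\pi^k$ at its first time. For an infinite run, match its limit.

For $j\in Z$ put $p_j=x_j/N_{i+1}$ and $h_j=g_j-A_j^T\pi^\circ$. With sums over $Z$, define

$$\mu=\sum p_ju_j,\qquad V=\sum p_j(u_j-\mu)^2,\qquad \nu=-\sum p_jh_j .$$

We have $u+h=A_Z^T(\pi-\pi^\circ)$ on $Z$. Hence, uniformly in $d$,

$$\text{(IV.3.1)}\qquad \sum d_j(u_j+h_j)=o(1)\|d\|_1\quad\text{if }A_Zd\in\operatorname{span}A_S .$$

Since $b\in\operatorname{span}A_S$, this applies to $d=p$. So $\mu=\nu+o(1)$.

Let $T$ be the set of species of $Z$ whose phase meets $S$, and put $q=\sum_Tp_j$. The rest of $Z$ is a union of whole phases. All $h_j$ are bounded above. On $T$ we have $h_j\to-\infty$, because $\hat x_j\le N_{i+1}/x_{(i)}$. Hence $\nu$ is bounded below, and $q\to0$ along any sequence on which $\nu$ is bounded above.

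*Step 2. The change in $\nu$.* Let $k$ be separated, and put $a=\alpha/(1+\alpha\mu)$. Then

$$\text{(IV.3.2)}\qquad p_j^+-p_j=a\,p_j(u_j-\mu),\qquad \Lambda a\le\kappa\min(1,\,p_j^+/p_j).$$

The inequality comes from $\Lambda\alpha\le\kappa(1+\alpha u_j)$ and from the average of this over $p$. Write

$$\nu^+-\nu=-\sum(p_j^+-p_j)h_j-\sum p_j^+(g_j^+-g_j).$$

By (IV.3.1) with $d=p^+-p$, the first term is $aV+o(1)\,a\sqrt V$.

By homogeneity, the part of the second sum over $Z\setminus T$ is the first-order Taylor remainder, between $p$ and $p^+$, of the free energy of those phases. By (I.4) and (IV.3.2), it is at most

$$\frac\Lambda2\sum_{Z\setminus T}\frac{(p_j^+-p_j)^2}{\min(p_j,p_j^+)}\le\frac\kappa2\,a\sum_{Z\setminus T}p_j(u_j-\mu)^2 .$$

For $j\in T$, Lemma IV.3.1(iii) gives

$$g_j^+-g_j=\log(p_j^+/p_j)+\log(1+\alpha\mu)+O(\alpha).$$

The same Taylor estimate, applied to $t\log t$, gives

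$$\sum_Tp_j^+\log\frac{p_j^+}{p_j}\le\sum_T(p_j^+-p_j)+\frac\kappa2\,a\sum_Tp_j(u_j-\mu)^2 .$$

Also $\sum_T(p_j^+-p_j)\le a\sqrt{qV}$. Combining these estimates,

$$\text{(IV.3.3)}\qquad \nu^+-\nu\ge a\Big[\Big(1-\frac\kappa2\Big)V-\big(o(1)+\sqrt q\big)\sqrt V\Big]-q^+\big[\log(1+\alpha\mu)+O(\alpha)\big].$$

We draw two conclusions. First, $a\le2$, so $\nu^+\ge\nu-\log(1+2|\mu|)-O(1)$. Since $\mu=\nu+o(1)$, it follows that $\nu$ is bounded along any sequence on which $\nu^+$ is bounded.

Second, if both are bounded, then $q,q^+\to0$, and $a/\alpha$ is bounded above and away from zero. With $\kappa'=(2-\kappa)/4$ we then have

$$\text{(IV.3.4)}\qquad \nu^+-\nu\ge a\big(\kappa'V-o(1)\big).$$

*Step 3. Convergence of $\nu$.* Let $W$ be the countable set of all rates of rest states. Fix $\tau\notin W$. We claim that at all sufficiently late separated times,

$$\text{(IV.3.5)}\qquad \nu\ge\tau\ \Longrightarrow\ \nu^+\ge\tau .$$

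If not, $\nu\ge\tau>\nu^+$ along a subsequence. Both are then bounded, and (IV.3.4) forces $V\to0$ and $\nu\to\tau$. So $Z$ has rate $\tau$ along this subsequence. Lemma IV.2.2, applied to the layers of $S$ and the one after them, gives $\tau\in W$, a contradiction.

Suppose all runs are finite. At both ends of a run, $\nu=r_i+o(1)$. Apply (IV.3.5) at levels slightly below and slightly above $r_i$. On a late run $\nu$ cannot fall below the lower level. Nor can it reach the upper level, since it could not return. So $\nu\to r_i$.

Suppose instead that there is an infinite run. By (IV.3.5), $\nu$ has a limit in $(-\infty,+\infty]$. If the limit were $+\infty$, then eventually

$$N_{i+1}^+=(1+\alpha\mu)N_{i+1}\ge(1+\alpha)N_{i+1}.$$

As $\sum\alpha_k=\infty$, this contradicts the boundedness of the iterates.

In either case $\nu$ and $\mu$ have a common finite limit $r$, and (IV.3.4) holds along all separated times.

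*Step 4. From the mean to the rate.* It remains to prove that $\sum p_j|u_j-r|\to0$.

Fix $\eta>0$. For a late time $k$ in a run, let $l\ge k$ be the first time in that run with $\sum p_j|u_j-\mu|\le\eta$. Such a time exists. In a finite run the last time qualifies. In an infinite run, its absence would give $\nu\to\infty$ by (IV.3.4).

At the times from $k$ to $l-1$ we have $\sqrt V>\eta$, and so

$$\nu^+-\nu\ge\tfrac12\kappa'aV\ge\tfrac12\kappa'\eta\,\|p^+-p\|_1 .$$

Since $\nu$ converges, $p^l-p^k\to0$. Letting $\eta$ tend to zero slowly enough, we obtain times $l(k)$ in the run of $k$ such that $p^{l(k)}-p^k\to0$ and $Z$ has rate $r$ along the times $l(k)$.

Take any subsequence of $k$ on which $S$ is fixed, $\pi^\circ$ converges, and $p^k\to z$. It suffices to prove the assertion along it. Let $J$ be the support of $z$. Since $q\to0$, the set $J$ is disjoint from $T$. For $j\in J$, both $g_j^k$ and $g_j^{l(k)}$ therefore tend to $g_j(z)$, and $u_j^{l(k)}\to r$.

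Taking limits of $A_j^T\pi^{l(k)}$ for $j\in S\cup J$, we find $\pi'$ with

$$A_S^T\pi^k\to A_S^T\pi',\qquad g_j(z)+r=A_j^T\pi'\quad(j\in J).$$

Choose $\tilde\pi^k\to\pi'$ with $A_S^T\tilde\pi^k=A_S^T\pi^k$. For $j\in Z$ put $v_j=g_j^k+r-A_j^T\tilde\pi^k$.

Let the columns of $Y$ be a basis of the null space of $A_S^T$, and let $M=Y^TA_Z$. Then $M$ has full row rank, and $\pi^k-\tilde\pi^k=Y\zeta$ for some $\zeta$. From $Ax=b$, $AXu=0$ and (II.1.1),

$$\text{(IV.3.6)}\qquad Mp=0,\qquad M\operatorname{diag}(p)(u_Z-r\mathbf 1)=0,\qquad u_Z-r\mathbf 1=M^T\zeta-v .$$

It follows that $\sum p_jv_j=r-\mu\to0$. On $J$ we have $v_j\to0$. Off $J$, $v_j$ is bounded above and $p_j\to0$. So the positive terms of $\sum p_jv_j$ tend to zero, and therefore $\sum p_j|v_j|\to0$.

By (IV.3.6), $M^T\zeta$ is the weighted projection of $v$ for the matrix $M$ and the weights $p$. Lemma II.2.1 gives

$$\sum p_j|u_j-r|\le\big(1+\chi(M)\big)\sum p_j|v_j|\to0 ,$$

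where $\chi(M)=0$ if $M$ has no rows. Together with Step 1, this shows that $Z$ has rate $r_{i+1}=r$ along the whole sequence. QED.

### 4. Convergence

**Proof of Theorem IV.1.1:** By Lemma IV.3.2, we may apply Lemma IV.3.1 with $i=n$ at all times. Lemma IV.2.3 then shows that $\hat x^k$, $u^k$ and $A^T\pi^k$ converge, and the limit $\xi^*$ of $\hat x^k$ is positive. Since $A$ has rank $m$, $\pi^k$ converges. Since $u^k$ is bounded, the steps are bounded away from zero.

In a rest state containing all the species, each phase lies in one layer. So $\lim u^k$ has a constant value $w_P$ on each phase. If $w_P>0$, then $\bar x_P^k$ would grow geometrically. Thus $w_P\le0$. Lemma IV.1.2 gives $w_P\bar x_P^k\to0$. Hence (IV.1.2) holds at every limit point $x^*$.

In case (B), Lemmas IV.2.1 and IV.2.2 show that $x^k$ has countably many limit points. Also $x^{k+1}-x^k\to0$. By Lemma IV.2.3, $x^k$ converges.

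In case (A), convexity and homogeneity give, for every feasible $y$,

$$F(y)\ge\sum_jy_jg_j(\xi^*)=b^T\pi^*-\sum_Pw_P\bar y_P\ge b^T\pi^* .$$

On the other hand, $F(x^k)=b^T\pi^k-\sum x_j^ku_j^k\to b^T\pi^*$. So every limit point is optimal, with value $F^*=b^T\pi^*$.

To show that there is only one limit point, we use relative entropy, as is done for selection equations in [14]. Fix a limit point $x^*$ and put

$$G(x)=\sum_j(x_j-x_j^*)-\sum_{x_j^*>0}x_j^*\log(x_j/x_j^*).$$

This function is nonnegative, and it tends to zero exactly when $x\to x^*$. We have

$$G(x^+)-G(x)=-\alpha\,g\cdot(x-x^*)+\sum_jx_j^*\big[\alpha u_j-\log(1+\alpha u_j)\big].$$

The first term is at most $-\alpha(F(x)-F^*)$. The factors $1+\alpha u_j$ are bounded away from zero. So when $x\ge x^*/2$ the sum is $O(\alpha D)$, and by (IV.1.4) it is at most $K(F(x)-F(x^+))$ for a constant $K$.

Hence $G+K(F-F^*)$ falls by at least $\alpha(F-F^*)$ at every step at which it is sufficiently small. It tends to zero along a subsequence, so it eventually decreases to zero. This proves that $x^k\to x^*$ and that $\sum_k(F(x^k)-F^*)<\infty$. The terms of this series are nonincreasing, so they are $o(1/k)$. QED.

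**Corollary IV.4.1:** For an ideal system and steps satisfying (IV.1.1), the RLM multipliers converge to a solution of the dual geometric program

$$\text{Max } b^T\pi\quad\text{s.t.}\quad\sum_{j\in P}\exp(A_j^T\pi-c_j)\le1\ \text{ for all }P .$$

**Proof:** By (IV.1.2), the sum for phase $P$ at $\pi^*$ equals $e^{w_P}\le1$. Every feasible $\pi$ satisfies $b^T\pi\le F^*$ by weak duality ([1], Section IV.2), and $b^T\pi^*=F^*$. QED.

### 5. Remarks

For degenerate problems, Bigelow proposes solving a perturbed problem by a primal method and then removing the perturbation by a dual method ([1], Section IV.5). By Corollary IV.4.1, RLM alone produces both the primal and the dual solution of the unperturbed problem.

The number $-w_P$ is the height of $f_P(\xi_P^*)$ above the plane determined by $\pi^*$. When it is positive, phase $P$ vanishes geometrically. In case (B), $\xi_P^*$ is a stationary point of this height, and we do not claim that it is the global minimum.

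The constant $2$ in the step rule cannot be raised. Take one ideal phase with $x_1+x_2=1$ and $c=0$, and use $\alpha=\kappa/(1+\kappa u^-)$. The iteration has derivative $1-\kappa$ at the equilibrium, which therefore repels when $\kappa>2$.

The bound in Theorem II.3.1 is explicit. The constants in Theorem IV.1.1 come from compactness, so that theorem gives no iteration count in terms of the data.
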